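# Oracle Inference for Explainable Boosting Machines with Many Dependent Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Fang, Tan, Pipping-Gamón and Hooker (2026) gave a central limit theorem for the feature effects of a Boulevard-regularized explainable boosting machine (EBM). It concerns one point, a fixed number $p$ of features with nearly orthogonal kernels, and infinitely many boosting rounds. We remove these restrictions. After polynomially many rounds, every fitted effect agrees to first order with the fit that would be obtained if all other effects were known. This holds uniformly over features and points, and it yields a Berry–Esseen bound and simultaneous confidence bands for all $p$ effects. For Lipschitz effects and smoothly dependent features, $p$ may be as large as $n^{2/3}$ up to logarithms, without sparsity. Each effect then has mean squared error $O(n^{-2/3})$, in place of the earlier $O(pn^{-2/3})$. No estimator attains this rate when $p\gg n^{2/3}$.

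## 1 Introduction

An EBM (Lou et al., 2012; Nori et al., 2019) fits an additive model by boosting trees that each split on one feature. Its user reads $p$ curves, usually all together and usually for features that depend on one another. Error bars for an EBM should be valid in that situation.

The available theory rests on the Boulevard scheme of Zhou and Hooker (2022), developed further by Fang, Tan and Hooker (2025). Fang, Tan, Pipping-Gamón and Hooker (2026), henceforth FTPH, carried it over to EBMs. For leaves of diameter $O(n^{-1/3})$, their main result, Theorem 4.12, states that

$$\|\mathbf r_k(t)\|^{-1}\big(\hat f_k(t)-c_Ef_k(t)\big)\xrightarrow{d}\mathcal N(0,\sigma^2). \tag{1}$$

Here $\hat f_k(t)=\mathbf r_k(t)^\top y$ is the limit of infinitely many rounds and $c_E$ is a shrinkage constant. The argument holds $p$ fixed. It assumes either that the feature subspaces are orthogonal, or that every product of two distinct centered feature kernels has norm below $1/(p-1)$. Statement (1) also needs two qualifications. It omits a smoothing bias that can be as large as the standard error (Section 4). Moreover, their first algorithm can converge to the wrong function when features are dependent (Proposition 3.1).

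Other results on boosting do not fill this gap. The functional central limit theorem of Dombry and Duchamps (2026), for example, describes infinitesimal boosting around its large-sample limit.

For additive models, Mammen, Linton and Nielsen (1999) proved the oracle property of smooth backfitting with $p$ fixed, and Kim and Choi (2026) study simultaneous bands. Distribution theory for many components has relied on sparsity (Lu et al., 2020; Bach et al., 2020; Gregory et al., 2021). For Lipschitz effects, conditions (3.7)–(3.9) in the preprint of Gregory et al. allow fewer than $n^{1/12}$ nonzero components. Without sparsity, Wahl (2014) and Ferrere et al. (2026) bound integrated risks. Wahl's Theorem 3 needs a joint density ratio to be nearly additive. His Theorem 4 avoids this, but for Lipschitz effects its remainder is at least of order $p^3/n^2$, which exceeds $n^{-2/3}$ beyond $p=n^{4/9}$. We know of no earlier normal limit at the univariate rate, for any estimator, that covers dependent features and nearly $n^{2/3}$ Lipschitz components.

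**Our contributions.**

- **Asymptotic theory.** Theorem 4.3 gives a uniform oracle expansion and a Berry–Esseen bound after finitely many rounds, with no orthogonality assumption. It covers the leave-one-out algorithm of FTPH and, after a change to one line, their first algorithm at every learning rate.
- **Range of dimensions.** The normal limit holds at rate $n^{-1/3}$ for $p=o(n^{2/3}/\log^8n)$. Theorem 4.5 shows that no method can raise the exponent $2/3$.
- **Simultaneous inference.** We obtain bands for all effects at once. The standard error of an effect uses only the kernel of its own feature.

The proof writes the boosting limit as a least squares fit in which variance across trees is penalized. This is in the spirit of the penalized view of backfitting (Buja et al., 1989) and the projection view of Mammen et al. (1999). We then remove one feature and one observation in turn, a device from regression with many covariates (El Karoui et al., 2013; see also Cattaneo et al., 2018). Our leading error term is a product of two approximation errors, as in Wahl (2014).

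## 2 Setup and Notation

We observe i.i.d. pairs $(\mathbf x_i,y_i)$, $i\le n$, with $\mathbf x=(x^{(1)},\dots,x^{(p)})\in[0,1]^p$. We write $\mathbf x^{(-k)}$ for the features other than $k$, and $\mu_k$ for the law and the density of $x^{(k)}$. A function is identified with its vector of training values when convenient. Put $\langle u,v\rangle_n=u^\top v/n$ and $J=I-\mathbf 1\mathbf 1^\top/n$, and let $P_n$ denote the training average.

**Assumption 2.1 (Additive Lipschitz model).** $y=\beta+\sum_kf_k(x^{(k)})+\epsilon$. Each $f_k$ is $L$-Lipschitz with $\int f_k\,d\mu_k=0$. The error is independent of $\mathbf x$ and sub-Gaussian, with mean zero and variance $\sigma^2>0$.

**Assumption 2.2 (Design).** There are positive constants $c_1,c_2,\kappa,\Lambda$ such that:

(a) $\mu_k\ge c_1$, and the density of $x^{(k)}$ given $\mathbf x^{(-k)}$ is at most $c_2$;

(b) $\operatorname{Var}\sum_kg_k(x^{(k)})\ge\kappa\sum_k\operatorname{Var}g_k(x^{(k)})$ for all square-integrable $g_k$;

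(c) $\operatorname{Var}F(\mathbf x)\le\Lambda\sum_kE\operatorname{Var}(F\mid\mathbf x^{(-k)})$ for all square-integrable $F$.

FTPH assume a joint density bounded above and below. On the cube, this implies Assumption 2.2. Our assumption also holds, with constants free of $p$, for independent groups of such features and for Markov chains whose transition densities are bounded above and below (Appendix E).

## 3 Algorithms

**Algorithm 1.** The inputs are $\lambda\ge0$, a subsample rate $\xi\in(0,1]$ and a number of rounds $B$. Start from $\hat f_{k,0}=0$. For $b=1,\dots,B$, do the following for all $k$ in parallel.

1. Form the residuals $y-\bar y\mathbf 1-\sum_{j\ne k}\hat f_{j,b-1}-\frac{\lambda}{1+\lambda}\hat f_{k,b-1}$.
2. Draw a partition of $[0,1]$ for feature $k$, and keep each observation independently with probability $\xi$.
3. Give each leaf the mean residual of its kept points. If none was kept, use all its points, and give an empty leaf the value $0$.
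4. Subtract the training mean of this tree, and call the result $T_{k,b}$.
5. Set $\hat f_{k,b}=\frac{b-1}{b}\hat f_{k,b-1}+\frac{1+\lambda}{b}T_{k,b}$.

The output is $\bar y+\sum_k\hat f_{k,B}$.

**Comparison to the earlier algorithms.** For $\lambda=0$ this is the leave-one-out recursion of FTPH (their Algorithm 2), run without clipping. For $\lambda>0$ put $c_A=\lambda/(1+\lambda)$. Then $c_A\hat f_{k,b}$ follows their Algorithm 1 without clipping, except that the *other* features are rescaled by $1/c_A$ before they are subtracted in step 1. Some such change is necessary.

**Proposition 3.1.** Let $p=2$, let the joint density be $1+(s-\frac12)(t-\frac12)$, and let $f_1(s)=s-\frac12$ and $f_2=0$. Fix $\lambda>0$, and use trees as in Assumption 4.1 below, with $n^{-1/2}\le h\to0$. Let $(g_1,g_2)$ be the fixed point in Theorem 4.8 of FTPH. Then for some $c>0$,
$$P\big(\|g_1-c_Af_1\|_n+\|g_2-c_Af_2\|_n\ge c\big)\to1.$$

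## 4 Theory

As in the earlier Boulevard theory, tree structures are separated from leaf values. They may, for example, be resampled from trees grown on held-out data.

**Assumption 4.1 (Trees).** Each feature has a fixed set of at most $n^2$ bins. The partitions for feature $k$ have law $\mathcal Q_k$. They are independent across rounds and features, and independent of the data and the subsamples. Every leaf is an interval made of bins, with length in $[c_0h,h]$.

The leaf sizes in Lemma 4.11 of FTPH correspond to $h\asymp n^{-1/3}$. We write $\ell=\log n$ and $\rho=p/(nh)$. Except in Theorem 4.5, we work under Assumptions 2.1, 2.2 and 4.1 and
$$n^{-1/2}\le h\le1,\qquad\rho\le\ell^{-5}.$$
Constants $c,C$, and those implicit in $\lesssim$, depend only on $\lambda$, $\xi$ and the constants in the assumptions. We take $n$ larger than such a constant.

**Feature kernels.** For a leaf $A$ of feature $k$, let $N_A$ count the training points in $A$, and let $v_A$ be the mean of $v\in\mathbb R^n$ over them. Let $A_\pi(t)$ be the leaf of the partition $\pi$ that contains $t$. Define $\mathbf s_k(t)\in\mathbb R^n$ by
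$$\mathbf s_k(t)^\top v=E_\pi\,v_{A_\pi(t)},\qquad\pi\sim\mathcal Q_k.$$
The matrix $K_k$ with rows $\mathbf s_k(x_i^{(k)})^\top$ is an average of orthogonal projections, and $K_k\mathbf 1=\mathbf 1$. Put
$$\mathbf w_k(t)=(1+\lambda)(I+\lambda K_k)^{-1}J\,\mathbf s_k(t).$$
The fixed point equations of Algorithm 1 are
$$\hat f_k(t)=\mathbf s_k(t)^\top J\Big[(1+\lambda)\Big(y-\sum_{j\ne k}\hat f_j\Big)-\lambda\hat f_k\Big],\quad\text{equivalently}\quad\hat f_k(t)=\mathbf w_k(t)^\top\Big(y-\sum_{j\ne k}\hat f_j\Big).\tag{2}$$
An oracle who knew the other effects would therefore report $\mathbf w_k(t)^\top(f_k+\epsilon)$.

**Theorem 4.2 (Finite-sample convergence).** There is an event $\mathcal G$, determined by the features, with $P(\mathcal G^c)\le e^{-c\ell^5}$. On $\mathcal G$, the system (2) has a unique solution $\hat f_k(t)=\mathbf r_k(t)^\top y$, and for all $k,t,B$,
$$E\big[(\hat f_{k,B}(t)-\hat f_k(t))^2\mid\text{data}\big]\le CB^{-c}\|Jy\|^2.$$

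**Bias and dependence.** Let $\Pi_\pi$ be the projection in $L^2(\mu_k)$ onto functions that are constant on the leaves of $\pi$, and let $\mathcal K_k=E_\pi\Pi_\pi$. The smoothing bias of the oracle is
$$\Delta_k=(I+\lambda\mathcal K_k)^{-1}(\mathcal K_k-I)f_k.$$
It involves feature $k$ alone. We have $\|\Delta_k\|_\infty\lesssim h$ by Lemma C.1, and $\|\Delta_k\|_\infty\le Lh$ when $\lambda=0$.

Define the seminorm $|g|_k^2=E_\pi\|g-\Pi_\pi g\|^2_{L^2(\mu_k)}$. For $j\ne k$, let $\varrho_{jk}(s,t)$ be the density of $(x^{(j)},x^{(k)})$ divided by $\mu_j(s)\mu_k(t)$. Set
$$\Omega_{jk}=\sup_s|\varrho_{jk}(s,\cdot)|_k,\qquad\Omega_{kk}=0,\qquad\omega=\min(1,\|\Omega\|_{\rm op}).$$
Thus $\omega$ measures how well trees approximate the pairwise densities, and it can be small under strong dependence. We have $\omega\lesssim h$ for independent groups of bounded size with Lipschitz densities, and for Markov chains with Lipschitz transition densities (Appendix E).

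**A central limit theorem.** Put
$$\delta_n=\omega\sqrt{pnh^3}+\ell^4\sqrt{h+ph^2+\rho}.$$

**Theorem 4.3 (Oracle expansion and normal approximation).** There is a constant $C$ such that the following hold whenever $B\ge n^C$. With probability at least $1-1/n$,
$$\max_{k\le p}\ \sup_{t\in[0,1]}\big|\hat f_{k,B}(t)-f_k(t)-\Delta_k(t)-\mathbf w_k(t)^\top\epsilon\big|\le\frac{C\delta_n}{\sqrt{nh}}.\tag{3}$$
Moreover,
$$\sup_{k,t,s}\left|P\left(\frac{\hat f_{k,B}(t)-f_k(t)-\Delta_k(t)}{\sigma\|\mathbf w_k(t)\|}\le s\right)-\Phi(s)\right|\le C\delta_n,\tag{4}$$
and (4) remains true with $\|\mathbf r_k(t)\|$ in place of $\|\mathbf w_k(t)\|$.

We assume $B\ge n^C$ from now on. On $\mathcal G$, $\|\mathbf w_k(t)\|\asymp(nh)^{-1/2}$ once $h$ is small, so $\Delta_k$ may be dropped from the limit whenever $nh^3\to0$.

**Corollary 4.4.** The statistic in (4) converges to $\mathcal N(0,1)$, uniformly in $k$ and $t$, in each of the following cases:

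1. $\omega\lesssim h$, $h\asymp n^{-1/3}$ and $p=o(n^{2/3}/\ell^8)$;
2. $h=n^{-1/2}$ and $p=o(n^{1/2}/\ell^8)$, with no smoothness of the design;
3. $p$ is fixed and $h=o(n^{-1/3})$, with no smoothness of the design.

Suppose that $h\asymp n^{-1/3}$ and $\delta_n\lesssim1$, as holds in case 1 or for fixed $p$. Then the truncation $\check f_k$ of $\hat f_{k,B}$ to $[-L,L]$ satisfies
$$\max_k\sup_tE\big(\check f_k(t)-f_k(t)\big)^2\lesssim n^{-2/3}.$$

This removes the factor $p$ from Corollary 4.13 of FTPH.

At $h\asymp n^{-1/3}$ the bias cannot be dropped in general. For $\lambda=0$ and $f_k(s)=L|s-t|+\text{const}$, every admissible tree law gives $\Delta_k(t)\gtrsim h$. By (4), statement (1) then fails even for $p=1$.

The bias can be dropped almost everywhere for a regular grid with a uniformly random offset, with bins of width $o(h)$ and the end cells merged into their neighbors. This is the kind of cancellation studied by Arlot and Genuer (2014). Let $\lambda=0$, and keep $f_k$ and $\mu_k$ fixed as $n$ grows. Almost every $t$ is a point of differentiability of $f_k$ and a Lebesgue point of $\mu_k$. At such a point, uniformly in $\pi$,
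$$\Pi_\pi f_k(t)=f_k(t)+f_k'(t)\big(\text{midpoint of }A_\pi(t)-t\big)+o(h).$$
The midpoint has mean $t+o(h)$, so $\Delta_k(t)=o(h)$. For these trees, (1) holds at almost every $t$ throughout case 1.

**Optimality of the range.** The restriction on $p$ in case 1 is needed, up to logarithms, even for independent features.

**Theorem 4.5.** Let the features be independent and uniform, let the errors be Gaussian, and let $p\le n$. For each $t$ and each estimator $\hat T$, some model satisfying Assumption 2.1 has
$$P\big(|\hat T-f_1(t)|\ge c\,(n^{-1/3}+p/n)\big)\ge c.$$

## 5 Inference and Computation

**Intervals and bands.** Let $\hat\sigma^2$ be the mean squared training residual, and fix $\alpha\in(0,1)$. Let $\hat c_\alpha$ be the $(1-\alpha)$-quantile, given the features, of
$$\max_{k,t}\frac{|\mathbf w_k(t)^\top g|}{\|\mathbf w_k(t)\|},\qquad g\sim\mathcal N(0,I_n).$$

**Corollary 5.1.** The bound (4) holds with $\hat\sigma$ in place of $\sigma$. The probability that
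$$|\hat f_{k,B}(t)-f_k(t)-\Delta_k(t)|\le\hat c_\alpha\hat\sigma\|\mathbf w_k(t)\|\qquad\text{for all }k\le p,\ t\in[0,1]$$
is $1-\alpha+O\big(\delta_n\sqrt\ell+(\ell^7/(nh))^{1/6}\big)$. Omitting $\Delta_k$ adds $O(\sqrt{nh^3\ell})$ to this error.

Suppose that $\omega\lesssim h$ and $p\le n^{2/3}/\ell^{11}$. The choice $h=n^{-1/3}/\ell$ gives asymptotically exact coverage of all $p$ true effects. For $\lambda=0$, one may instead take $h=(\ell/n)^{1/3}$ and widen the bands by $Lh$. This gives asymptotic coverage at least $1-\alpha$ with the univariate width $O((\ell/n)^{1/3})$. Both guarantees are uniform over Lipschitz effects.

**Computation.** The weights $\mathbf r_k$ solve a system that couples all features. The weights $\mathbf w_k$ depend only on $\mathcal Q_k$ and the bin counts of feature $k$. For the leave-one-out algorithm, whose intervals FTPH found the harder to compute, $\|\mathbf w_k(t)\|^2=\|\mathbf s_k(t)\|^2-1/n$, so no system needs to be solved.

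## 6 Conclusion

To first order, each effect in a Boulevard EBM can be analyzed as a univariate fit, over essentially the whole range of $p$ in which the univariate rate is attainable. The result assumes tree structures that are independent of the training sample, and it does not cover greedy splitting on that sample. We have not optimized the logarithmic factors or the exponent in $B\ge n^C$.

## Appendix A Notation and Standard Inequalities

Write $Z\prec a$ if, for each fixed $r\ge1$, the $L^{r\ell}$ norm of $Z$ is at most $C_ra$, uniformly over all indices. The relation is preserved by sums, products and maxima of $n^{O(1)}$ variables. By Markov's inequality it implies $P(|Z|>Ca)\le n^{-2}$.

"$Z\prec a$ on $\mathcal E$" means $Z1_{\mathcal E}\prec a$. The qualifier may be dropped if $P(\mathcal E^c)\le e^{-c\ell^5}$, $|Z|\le n^C$ and $a\ge n^{-C}$.

We use three inequalities, often conditionally. Let $m\ge2$.

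**(I1)** (Pinelis, 1994.) Let $\zeta_i$ be independent centered vectors in a Hilbert space, with $\|\zeta_i\|\le M$ and $\sum E\|\zeta_i\|^2\le V^2$. Then $\|\sum\zeta_i\|$ has $L^m$ norm at most $Cm(V+M)$.

**(I2)** Suppose that $\sum_k\sup(F(\mathbf x)-F(\mathbf x'))^2\le V^2$ for every $\mathbf x$, where the $k$th supremum is over $\mathbf x'$ differing from $\mathbf x$ only in coordinate $k$. Then $P(|F-EF|>sV)\le Ce^{-cs}$, and hence $\|F-EF\|_{L^m}\lesssim mV$.

This follows by the argument of Aida and Stroock (1994). Let $\psi(s)=Ee^{s(F-EF)}$. Assumption 2.2(c) applied to $e^{sF/2}$ gives $\psi(s)-\psi(s/2)^2\le\Lambda V^2s^2\psi(s)/4$. Iterating bounds $\psi$ by a constant at $s=\pm(\Lambda V^2)^{-1/2}$.

**(I3)** Let $F$ and $F^{(i)}$ be bounded functions of $\mathbf x_1,\dots,\mathbf x_n$, where $F^{(i)}$ does not depend on $\mathbf x_i$. Put $D_i=F-F^{(i)}$. Then
$$\|F-EF\|_{L^m}\le Cm^{3/2}\Big\|\Big(\sum_iD_i^2\Big)^{1/2}\Big\|_{L^m}.$$

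To see this, let $E_i$ condition on the first $i$ observations. The martingale increments of $F$ are $E_iD_i-E_{i-1}D_i$, and their squares are at most $2E_iD_i^2+2E_{i-1}D_i^2$. Apply Burkholder's (1973) square function inequality, whose constant is $O(m)$. Then apply the dual of Doob's inequality, $\|\sum E_iY_i\|_{L^{m/2}}\le\frac m2\|\sum Y_i\|_{L^{m/2}}$ for $Y_i\ge0$.

## Appendix B Finite Sample Convergence

### B.1 A least squares representation

Put $\gamma=1/(1+\lambda)$. Let $\Theta_k\subset L^2(\mathcal Q_k\otimes\mu_k)$ consist of the mean-zero functions $\theta_k(\pi,t)$ that are constant in $t$ on each leaf of $\pi$. Let $\Theta=\mathbb R\oplus\Theta_1\oplus\dots\oplus\Theta_p$, which is finite dimensional, and write $\bar\theta_k(t)=E_\pi\theta_k(\pi,t)$.

Define a vector $z(\mathbf x)\in\Theta$ and a block diagonal operator $\Gamma(\mathbf x)\ge0$ by
$$\langle z(\mathbf x),\theta\rangle=\theta_0+\sum_k\bar\theta_k(x^{(k)}),\qquad\langle\theta,\Gamma(\mathbf x)\theta\rangle=\gamma\sum_k\operatorname{Var}_\pi\theta_k(\pi,x^{(k)}).$$
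Every leaf has $\mu_k(A)\gtrsim h$, so $E_\pi\theta_k(\pi,t)^2\lesssim\|\theta_k\|^2/h$. The block $z^{(k)}$ of $z$ depends only on $x^{(k)}$, and
$$\|z^{(k)}\|^2\lesssim1/h,\qquad\|z\|^2\lesssim p/h,\qquad\|\Gamma\|\lesssim1/h.\tag{5}$$

Write $z_i=z(\mathbf x_i)$, $\Gamma_i=\Gamma(\mathbf x_i)$ and $\hat\Sigma=P_n(zz^\top+\Gamma)$. For a response $v\in\mathbb R^n$, define
$$R_i(v,\theta)=\big(v_i-\langle z_i,\theta\rangle,\ -\Gamma_i^{1/2}\theta\big),\qquad\hat\theta_v\in\arg\min_\theta\frac1n\sum_i\|R_i(v,\theta)\|^2.\tag{6}$$
The vectors $R_i(v,\hat\theta_v)$ do not depend on the choice of minimizer. The fitted values are given by the hat matrix with entries $\langle z_i,\hat\Sigma^+z_{i'}\rangle/n$. This matrix lies between $0$ and $I$ and fixes $\mathbf 1$. The same statements hold for any subset of the features.

**Lemma B.1.** There is an event $\mathcal G$ with $P(\mathcal G^c)\le e^{-c\ell^5}$ on which $N_A/(n\mu_k(A))\in[\frac12,2]$ for every leaf of every feature, and $c_3I\le\hat\Sigma\le CI$ for a constant $c_3>0$.

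*Proof.* We have
$$\langle\theta,E\hat\Sigma\,\theta\rangle=\theta_0^2+\operatorname{Var}\sum_k\bar\theta_k+\gamma\sum_k\big(\|\theta_k\|^2-\operatorname{Var}\bar\theta_k\big).$$
By Assumption 2.2(b) and (c), the middle term is comparable to $\sum_k\operatorname{Var}\bar\theta_k$. So the whole expression is comparable to $\|\theta\|^2$.

The $k$th block of $\Gamma$ has quadratic form $\gamma E_\pi\theta_k^2-\gamma\bar\theta_k^2$. Therefore
$$\|\hat\Sigma-E\hat\Sigma\|\le\|(P_n-E)zz^\top\|+\max_k\|(P_n-E)z^{(k)}z^{(k)\top}\|+\max_{k,A}\Big|\frac{N_A}{n\mu_k(A)}-1\Big|.$$
The values of $z$ span a space of dimension at most $1+pn^2$, and each feature has at most $n^4$ possible leaves. By (5) and the matrix and scalar Bernstein inequalities (Tropp, 2012), each term exceeds a given small constant with probability at most $n^Ce^{-c/\rho}$. ∎

**Lemma B.2.** On $\mathcal G$, let $\theta=\hat\theta_y$. Then $\hat f_k=\bar\theta_k-P_n\bar\theta_k$ solves (2).

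*Proof.* The intercept absorbs constants, so the mean-zero constraints may be ignored when differentiating (6). The equation for the intercept shows that the residual vector is $e=Jy-\sum_j\hat f_j$. The equation for the value on a leaf $A$ of $\pi$ is
$$\theta_k(\pi,A)=\big(\bar\theta_k+(1+\lambda)e\big)_A.$$
Average over $\pi$ and subtract $P_n\bar\theta_k$ to obtain the first form of (2). Solving it for the training values of $\hat f_k$ and substituting gives the second form. ∎

For $a\perp\mathbf 1$, let $\theta_k[a]\in\Theta_k$ be the function with leaf values $a_A$, minus its mean. Its squared norm is a variance under $\mathcal Q_k\otimes\mu_k$. The corresponding empirical variance is $\langle a,K_ka\rangle_n$, and on $\mathcal G$ the two are within a factor of $2$. Thus
$$\|\theta_k[a]\|^2\asymp\langle a,K_ka\rangle_n,\qquad\bar\theta_k[a]=K_ka+\text{const},\qquad P_n\operatorname{Var}_\pi\theta_k[a]=\langle a,(K_k-K_k^2)a\rangle_n.\tag{7}$$
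Insert these blocks in $\langle\theta,\hat\Sigma\theta\rangle$ and minimize over the intercept. For all $a_1,\dots,a_p\perp\mathbf 1$, Lemma B.1 gives
$$\Big\|\sum_kK_ka_k\Big\|^2+\gamma\sum_ka_k^\top(K_k-K_k^2)a_k\asymp\sum_ka_k^\top K_ka_k.\tag{8}$$

### B.2 Proof of Theorem 4.2

Condition on the data and work on $\mathcal G$. On the space $(\mathbf 1^\perp)^p$ define
$$\mathbf K=\operatorname{diag}(K_k),\qquad(D\mathbf a)_k=(1+\lambda)\sum_ja_j-a_k,\qquad\mathcal A=I+\mathbf KD,$$
and the norm $\|\mathbf a\|_*^2=\sum_k\|a_k\|^2+\|\sum_ka_k\|^2$.

*The mean dynamics.* The left side of (8) equals $\gamma\,\mathbf a^\top(\mathbf K+\mathbf KD\mathbf K)\mathbf a$. Its lower bound gives $I+\mathbf K^{1/2}D\mathbf K^{1/2}\ge cI$. Its upper bound gives $\|\sum_kK_k^{1/2}a_k\|\lesssim\|\mathbf a\|$. Taking adjoints,
$$\sum_kv^\top K_kv\lesssim\|v\|^2\qquad(v\perp\mathbf 1).\tag{9}$$
Hence $\|\mathbf K^{1/2}\mathbf a\|_*\lesssim\|\mathbf a\|$ and $\|\mathbf K^{1/2}D\mathbf a\|\lesssim\|\mathbf a\|_*$. In particular $\|\mathcal A\|_*\lesssim1$. The identity
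$$e^{-s\mathcal A}=e^{-s}\Big(I-\int_0^s\mathbf K^{1/2}e^{-u\mathbf K^{1/2}D\mathbf K^{1/2}}\mathbf K^{1/2}D\,du\Big)$$
then gives $\|e^{-s\mathcal A}\|_*\le Ce^{-cs}$, so $\mathcal A$ has a bounded inverse.

On the training points, (2) reads $\mathcal A\hat{\mathbf f}=(1+\lambda)(K_kJy)_k$. Its solution is therefore unique, and $\|\hat{\mathbf f}\|_*\lesssim\|Jy\|$.

*The noise.* Put $\mathbf d_b=\hat{\mathbf f}_b-\hat{\mathbf f}$. Then
$$\mathbf d_b=\mathbf d_{b-1}-b^{-1}\mathcal A\mathbf d_{b-1}+b^{-1}\mathbf m_b.$$
Here $m_{k,b}$ is the centered tree fitted to $v_k=\hat f_{k,b-1}+(1+\lambda)(Jy-\sum_j\hat f_{j,b-1})$, minus its conditional mean $K_kv_k$. Given the past, the $m_{k,b}$ are independent across $k$.

Given their number, the kept points of a leaf form a uniform subset. So the leaf value has mean $(v_k)_A$ and variance at most $2(\xi N_A^2)^{-1}\sum_{i:\,x_i^{(k)}\in A}v_{k,i}^2$. By (9) and $\rho\le1$,
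$$E[\|\mathbf m_b\|_*^2\mid\text{past}]\le2\sum_k\Big(v_k^\top K_kv_k+\frac{C\|v_k\|^2}{nh}\Big)\lesssim\|Jy\|^2+\|\mathbf d_{b-1}\|_*^2.$$

*Contraction.* The quadratic form $V(\mathbf d)=\int_0^\infty\|e^{-s\mathcal A}\mathbf d\|_*^2\,ds$ is comparable to $\|\mathbf d\|_*^2$. It satisfies $V(\mathbf d-u\mathcal A\mathbf d)=V(\mathbf d)-u\|\mathbf d\|_*^2+u^2V(\mathcal A\mathbf d)$. Consequently, for some $c\in(0,\frac12]$,
$$EV(\mathbf d_b)\le(1-c/b+C/b^2)\,EV(\mathbf d_{b-1})+C\|Jy\|^2/b^2.$$
This gives $E\|\mathbf d_b\|_*^2\lesssim b^{-c}\|Jy\|^2$.

At an arbitrary point $t$,
$$\hat f_{k,B}(t)-\hat f_k(t)=\frac1B\sum_{b\le B}\big(\zeta_b-\mathbf s_k(t)^\top(D\mathbf d_{b-1})_k\big),$$
where the $\zeta_b$ are martingale differences with $E\zeta_b^2\lesssim\|Jy\|^2$. Since $\|\mathbf s_k(t)\|\le1$, the theorem follows. ∎

There are at most $n^3$ pairs of a feature and a bin, and $E\|Jy\|^2\lesssim np$. So for $B\ge n^C$, Markov's inequality gives
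$$P\Big(\mathcal G\cap\Big\{\max_{k,t}|\hat f_{k,B}(t)-\hat f_k(t)|>n^{-2}\Big\}\Big)\le n^{-2}.\tag{10}$$

## Appendix C Limiting Distribution

Fix $k$ and drop it from $K,\mathcal K,\mathbf s,\mathbf w,\Delta$. Leaves $A,A'$ are leaves of feature $k$. Define
$$[v]=\max_A|v_A|,\qquad W=(1+\lambda)K(I+\lambda K)^{-1}J.$$
The rows of $W$ are $\mathbf w(x_i^{(k)})^\top$, and $0\le W\le I$. Let $\hat{\mathcal K}$ be the operator on functions given by $\hat{\mathcal K}g(t)=\mathbf s(t)^\top g$.

### C.1 The univariate smoother

**Lemma C.1.** The following hold, with the empirical statements on $\mathcal G$.

(a) $(I+\lambda\mathcal K)^{-1}$, $(I+\lambda\hat{\mathcal K})^{-1}$ and $(I+\lambda K)^{-1}$ are bounded by $C$ in the sup norm. In particular $\|\Delta\|_\infty\lesssim h$.

(b) $\|\mathbf w(t)\|_\infty\lesssim(nh)^{-1}$ and $\|\mathbf w(t)\|\lesssim(nh)^{-1/2}$. If $h\le c$, then also $\|\mathbf w(t)\|\gtrsim(nh)^{-1/2}$.

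(c) For $v\in\mathbb R^n$, the vector $a=(1+\lambda)(I+\lambda K)^{-1}Jv$ satisfies $|\mathbf w(t)^\top v|\le[a]\lesssim[v]$.

(d) $\mathbf w(t)^\top f_k=f_k(t)-P_nf_k+\hat\Delta(t)$, where $\|\hat\Delta-\Delta\|_\infty\prec\ell\sqrt{h/n}$.

*Proof.* (a) We have
$$(I+\lambda\mathcal K)^{-1}=I-\sum_{m\ge0}(1-\gamma)^{m+1}\mathcal K(I-\mathcal K)^m.$$
The value $\mathcal K(I-\mathcal K)^mg(t)$ involves $g$ only within distance $(m+1)h$ of $t$, a set of measure $O((m+1)h)$. The operator $I-\mathcal K$ contracts $L^2$, and $\mathcal K$ maps $L^2$ to $L^\infty$ with norm $O(h^{-1/2})$. So this value is $O(\sqrt{m+1}\,\|g\|_\infty)$, and the series converges. The same argument applies to the empirical measure.

(b) The vector $\mathbf s(t)$ is a probability vector with entries $O(1/(nh))$ and $O(nh)$ nonzero entries. So $\|\mathbf s(t)\|^2\asymp1/(nh)$, and $\|J\mathbf s(t)\|^2=\|\mathbf s(t)\|^2-1/n$. Now use (a) and $0\le K\le I$.

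(c) We have $\mathbf w(t)^\top v=\mathbf s(t)^\top a$ and $a=(1+\lambda)Jv-\lambda Ka$. By (a), $\|Ka\|_\infty\lesssim\|KJv\|_\infty\le2[v]$.

(d) The identity holds with $\hat\Delta=(I+\lambda\hat{\mathcal K})^{-1}(\hat{\mathcal K}-I)f_k$, and
$$(I+\lambda\hat{\mathcal K})(\hat\Delta-\Delta)=(\hat{\mathcal K}-\mathcal K)(f_k-\lambda\Delta).$$
The function $f_k-\lambda\Delta$ oscillates by $O(h)$ on each leaf. By (I1), its empirical and population leaf means differ by $\prec\ell h/\sqrt{nh}$. Apply (a). ∎

### C.2 Removing one feature

Let $H$ be the hat matrix of (6) for the features other than $k$. It depends only on $X^{(-k)}=(\mathbf x_i^{(-k)})_i$. The minimum of that problem for a response $v$ is $\langle v,(I-H)v\rangle_n$.

By Lemma B.2 and partial minimization, $\bar y\mathbf 1+\sum_{j\ne k}\hat f_j=H(y-\hat f_k)$. Put $f_{-k}=\sum_{j\ne k}f_j$, and let $d(t)=\hat f_k(t)-\mathbf w(t)^\top(f_k+\epsilon)$ be the difference from the oracle. Since $\mathbf w(t)\perp\mathbf 1$ and $H\mathbf 1=\mathbf 1$, equation (2) becomes
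$$d(t)=\mathbf w(t)^\top(u+Hd),\qquad u=(I-H)f_{-k}+H\hat\Delta-H(I-W)\epsilon.\tag{11}$$
We first bound $d$ by $[u]$, and then bound the three terms of $u$.

For a leaf $A$, define
$$q_A(\mathbf x^{(-k)})=\frac{P(x^{(k)}\in A\mid\mathbf x^{(-k)})}{\mu_k(A)},\qquad\eta_A=\frac{1_A(x^{(k)})}{\mu_k(A)}-q_A.$$
Then $0\le q_A\le c_2/c_1$. Given $X^{(-k)}$, the entries of $\eta_A$ are independent and centered, with size and variance $O(1/h)$. On $\mathcal G$,
$$|v_A|\le2|\langle q_A,v\rangle_n|+2|\langle\eta_A,v\rangle_n|.\tag{12}$$

Let $\mathcal G'\supseteq\mathcal G$ be the event that $\hat\Sigma$, with block $k$ deleted, is at least $c_3I$. It is determined by $X^{(-k)}$. On $\mathcal G'$, (5) gives $\sum_{i'}H_{ii'}^2\le H_{ii}\lesssim\rho$. Let $H^\circ$ be $H$ with its diagonal set to zero. On $\mathcal G$ we have $P_n|\eta_A|\lesssim1$, so
$$|\langle\eta_A,(H-H^\circ)v\rangle_n|\lesssim\rho\|v\|_\infty.\tag{13}$$

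**Lemma C.2.** Let $\phi$ be a deterministic function of $x^{(k)}$ with $|\phi|\le1_{A'}$. Then
$$\|H\phi\|\prec\ell(\sqrt n\,h+\sqrt p),\qquad\langle\eta_A,H^\circ\phi\rangle_n\prec\ell^2h\sqrt\rho.$$

*Proof.* Condition on $X^{(-k)}$ and work on $\mathcal G'$. The entries $\phi_i$ are independent, with means and variances $O(h)$. For a fixed $S\subseteq\{1,\dots,n\}$, put $\psi=\sum_{i\in S}H_{\cdot i}\phi_i$.

The conditional mean of $\psi$ has norm $O(\sqrt n\,h)$. By Cauchy–Schwarz, its entries are $O(\sqrt{\rho n}\,h)$. The centered part of $\psi$ has total variance $O(hn\rho)=O(p)$ and summands of norm $O(\sqrt\rho)$. Apply (I1) to this vector and to each of its entries. Since $\sqrt n\,h\ge1$,
$$\|\psi\|\prec\ell(\sqrt n\,h+\sqrt p),\qquad\|\psi\|_\infty\prec\ell\sqrt{\rho n}\,h.$$
Taking $S$ to be all indices proves the first claim.

Now condition also on the observations in $S$. By (I1), with $V\lesssim h^{-1/2}\|\psi\|$ and $M\lesssim h^{-1}\|\psi\|_\infty$,
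$$\sum_{i\notin S}\eta_{A,i}\psi_i\prec\ell^2(\sqrt{nh}+\sqrt{\rho n})\lesssim\ell^2nh\sqrt\rho.$$
The average of the left side over all subsets $S$ is $\frac14\eta_A^\top H^\circ\phi$. Minkowski's inequality gives the second claim. ∎

In particular, on $\mathcal G$,
$$\max_A\frac{\|H1_A\|}{N_A}\prec\ell\sqrt{\frac{h+\rho}{nh}}.\tag{14}$$

**Lemma C.3 (Stability).** There is an event $\mathcal G_1\subseteq\mathcal G$, determined by the features and of probability at least $1-2n^{-2}$, on which the following holds for every $k$ and every $u\in\mathbb R^n$. If $d(t)=\mathbf w(t)^\top(u+Hd)$ for all $t$, then $\sup_t|d(t)|\lesssim[u]$.

*Proof.* Let $\mathcal G_1$ be the part of $\mathcal G$ on which $|\langle\eta_A,H^\circ1_{A'}\rangle_n|\le C\ell^2h\sqrt\rho$ for all $k,A,A'$. Put $v=u+Hd$, and take $a$ as in Lemma C.1(c). On the training points, $d=Ka$ and $a-d=(1+\lambda)(Jv-d)$.

Fix the $k$th block at $\theta_k[a]$ and minimize $\langle\theta,\hat\Sigma\theta\rangle$ over the other blocks and the intercept. By (7), the minimum is
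$$\langle d,(I-H)d\rangle_n+\gamma\langle d,a-d\rangle_n=\langle d,v-Hd\rangle_n=\langle a,Ku\rangle_n.$$
By Lemma B.1 and (7), it is at least $c\langle a,Ka\rangle_n$. Since $\langle u,Ku\rangle_n\le[u]^2$, Cauchy–Schwarz gives
$$\|d\|_n\le\langle a,Ka\rangle_n^{1/2}\lesssim[u].$$

Next, $d=E_\pi\sum_{A'\in\pi}a_{A'}1_{A'}$, and a partition has $O(1/h)$ leaves. By (12), (13) and the definition of $\mathcal G_1$,
$$[Hd]\lesssim\|d\|_n+(\rho+\ell^2\sqrt\rho)[a]\lesssim[u]+\ell^{-1/2}[v].$$
Since $[v]\le[u]+[Hd]$, we obtain $[v]\lesssim[u]$ for large $n$. Apply Lemma C.1(c). ∎

### C.3 Same-feature bias

**Lemma C.4.** On $\mathcal G$, $\ [H\hat\Delta]\prec\omega h+\ell^2h\sqrt\rho+\ell^2\sqrt{(h+\rho)/(nh)}$.

*Proof.* By Lemma C.1(d), the vector $\hat\Delta-\Delta$ has Euclidean norm $\prec\ell$. With (14), this bounds $[H(\hat\Delta-\Delta)]$ by the last term.

For $H\Delta$ we use (12). Split $\Delta$ over the $O(1/h)$ leaves of one partition, on each of which it is $O(h)$. Lemma C.2 and (13) give $\langle\eta_A,H\Delta\rangle_n\prec\ell^2h\sqrt\rho$.

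For the other term, delete block $k$ from $z$. We have $(Hq_A)_i=\langle z_i,\theta\rangle$ for a $\theta$ with $c_3\|\theta\|^2\le\|q_A\|_n^2\lesssim1$. Thus $|\langle q_A,H\Delta\rangle_n|\lesssim\|P_n(\Delta z)\|$. By (I1) and (5), $\|(P_n-E)(\Delta z)\|\prec\ell h\sqrt\rho$.

It remains to show $\|E(\Delta z)\|\lesssim\omega h$. The bound $O(h)$ follows from $\|Ezz^\top\|\lesssim1$. For the other bound, note that $\Delta=\gamma(\mathcal K-I)(f_k-\lambda\Delta)$. So $\Delta$ has mean zero, and for every $g$,
$$\Big|\int\Delta g\,d\mu_k\Big|\le|f_k-\lambda\Delta|_k\,|g|_k\lesssim h|g|_k.$$
Taking $g=\varrho_{jk}(s,\cdot)$ gives $|E[\Delta\mid x^{(j)}=s]|\lesssim h\Omega_{jk}$. Hence, for every $\theta$,
$$|E\,\Delta\langle z,\theta\rangle|\lesssim h\sum_j\Omega_{jk}\|\theta_j\|\le h\|\Omega\|_{\rm op}\|\theta\|.\qquad∎$$

### C.4 Leakage from the other features

The following estimate is what allows $p$ to approach $n^{2/3}$. Put $\tau=\sqrt p\,h$.

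**Lemma C.5.** On $\mathcal G$, $\ [(I-H)f_{-k}]\prec\omega\tau+\ell^4\tau/\sqrt{nh}$.

*Proof.* In this proof, all objects from (6) refer to the model without feature $k$. Write $f=f_{-k}$, $q=q_A$ and $e=(I-H)f$. Let $\mathcal B(v,v')=\langle v,(I-H)v'\rangle_n$, a positive semidefinite form. By the normal equations, for every $\theta$,
$$\mathcal B(v,v')=\frac1n\sum_i\langle R_i(v,\theta),R_i(v',\hat\theta_{v'})\rangle.\tag{15}$$

A superscript $(i)$ means that observation $i$ is deleted, keeping the factor $1/n$. The event $\mathcal G^{(i)}=\{\hat\Sigma^{(i)}\ge c_3I/2\}$ is independent of $\mathbf x_i$, and by (5) it contains $\mathcal G$. In view of (12), we must bound $\langle\eta_A,e\rangle_n$ and $\mathcal B(q,f)$.

*Step 1: residuals.* Let $\theta^\circ$ have intercept $0$ and blocks $\Pi_\pi f_j$. Each block is within $Lh$ of $f_j$. By (I2) and (5),
$$\|R_i(f,\theta^\circ)\|\prec\ell\tau,\qquad\|R_i(0,\theta)\|\prec\ell h^{-1/2}\|\theta\|\quad\text{for fixed }\theta.$$
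The first bound gives $\|e\|_n^2\le\mathcal B(f,f)\prec\ell^2\tau^2$.

On $\mathcal G^{(i)}$, Pythagoras' theorem gives $\|\hat\theta_f^{(i)}-\theta^\circ\|\prec\ell\tau$ and $\|\hat\theta_q^{(i)}\|\lesssim1$. These vectors are independent of $\mathbf x_i$. Hence, on $\mathcal G^{(i)}$,
$$\|R_i(f,\hat\theta_f^{(i)})\|\prec\ell^2h^{-1/2}\tau,\qquad\|R_i(q,\hat\theta_q^{(i)})\|\prec\ell h^{-1/2}.\tag{16}$$
Including an observation in the fit cannot increase its own loss. So $\|e\|_\infty\prec\ell^2h^{-1/2}\tau$.

The vector $e$ depends only on $X^{(-k)}$. By (I1), applied conditionally, and $h\ge n^{-1/2}$,
$$\langle\eta_A,e\rangle_n\prec\frac{\ell^2\tau}{\sqrt{nh}}+\frac{\ell^3\tau}{nh^{3/2}}\lesssim\frac{\ell^3\tau}{\sqrt{nh}}.$$

*Step 2: fluctuation of $\mathcal B(q,f)$.* Take $\theta=\hat\theta_q^{(i)}$ in (15). By the normal equations for $\hat\theta_q^{(i)}$, the terms other than the $i$th sum to $\mathcal B^{(i)}(q,f)$. Therefore
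$$D_i:=\mathcal B(q,f)-\mathcal B^{(i)}(q,f)=\frac1n\langle R_i(q,\hat\theta_q^{(i)}),R_i(f,\hat\theta_f)\rangle.$$
On $\mathcal G$, (16) gives
$$\sum_iD_i^2\le\frac1n\max_i\|R_i(q,\hat\theta_q^{(i)})\|^2\,\mathcal B(f,f)\prec\frac{\ell^4\tau^2}{nh}.$$
Since $|D_i|\le2\|q\|_\infty\|f\|_\infty\lesssim p$ always, the bound on $\sum_iD_i^2$ holds without the qualifier. By (I3),
$$\mathcal B(q,f)-E\mathcal B(q,f)\prec\ell^{7/2}\tau/\sqrt{nh}.$$

*Step 3: the additive part of the mean.* Write $q=q^{\rm a}+q^\perp$, where $q^{\rm a}=1+\sum_{j\ne k}v_j(x^{(j)})$ is the $L^2$ projection of $q$ onto additive functions of $\mathbf x^{(-k)}$, with $v_j$ centered. Assumption 2.2(b) shows that this projection exists and that $\sum_j\|v_j\|_{L^2}^2\lesssim1$.

For any additive $g=g_0+\sum g_j$ with centered $g_j$, use the competitor with blocks $\Pi_\pi g_j$ in (6). With Assumption 2.2(c), this gives
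$$E\mathcal B(g,g)\lesssim\sum_j|g_j|_j^2.\tag{17}$$
In particular $E\mathcal B(f,f)\lesssim\tau^2$.

The equation $E[q^\perp\mid x^{(j)}=t]=0$ reads
$$v_j(t)=\frac1{\mu_k(A)}\int_A\varrho_{kj}(s,t)\,\mu_k(ds)-1-\sum_{m\ne j,k}\int v_m(s)\varrho_{mj}(s,t)\,\mu_m(ds).$$
So $|v_j|_j\le\Omega_{kj}+\sum_{m\ne k}\Omega_{mj}\|v_m\|_{L^2}$. Also $|v_j|_j\le\|v_j\|_{L^2}$. Together these give $\sum_j|v_j|_j^2\lesssim\omega^2$. By (17) and Cauchy–Schwarz,
$$|E\mathcal B(q^{\rm a},f)|\lesssim\omega\tau.$$

*Step 4: the non-additive part of the mean.* By exchangeability, $E\mathcal B(q^\perp,f)=E[q^\perp(\mathbf x_1)e_1]$. Put $Y=\|R_1(f,\hat\theta_f)\|$. Then
$$|e_1|\le Y\le\sqrt n\,\|f\|_\infty\lesssim n^2,\qquad EY^2=E\mathcal B(f,f)\lesssim\tau^2.$$

On $\mathcal G^{(1)}$, let $G=(\hat\Sigma^{(1)})^{-1}$ and $\chi(\mathbf x)=\langle z(\mathbf x),Gz(\mathbf x)\rangle/n$. Let $\bar\chi$ be the mean of $\chi$ over $\mathbf x$, with $G$ fixed. Subtracting the two systems of normal equations gives
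$$\hat\theta_f-\hat\theta_f^{(1)}=\frac1nG\big(z_1e_1-\Gamma_1\hat\theta_f\big).$$
Taking the inner product with $z_1$ and rearranging,
$$(1+\bar\chi)e_1=\big(f(\mathbf x_1)-\langle z_1,\hat\theta_f^{(1)}\rangle\big)+\big(\bar\chi-\chi(\mathbf x_1)\big)e_1+\frac1n\langle z_1,G\Gamma_1\hat\theta_f\rangle.\tag{18}$$

Given the other observations, $\bar\chi$ is a nonnegative constant and the first term is an additive function of $\mathbf x_1^{(-k)}$. That term is therefore exactly orthogonal to $q^\perp$. By (5), the third term is $O(Y\sqrt p/(nh))$.

For the second term, changing $x^{(j)}$ changes $\chi$ by at most $C(h^{-1/2}\|(Gz)^{(j)}\|+h^{-1})/n$. The squares of these bounds sum to $O(p/(nh)^2)$. By (I2), $|\chi-\bar\chi|\lesssim\ell\sqrt p/(nh)$ outside an event of probability $n^{-10}$. Also $|\chi-\bar\chi|\lesssim1$ everywhere on $\mathcal G^{(1)}$.

Multiply (18) by $q^\perp(\mathbf x_1)/(1+\bar\chi)$, take expectations on $\mathcal G^{(1)}$, and apply Cauchy–Schwarz with $\|q^\perp\|_{L^2}\lesssim1$. The exceptional event and the complement of $\mathcal G^{(1)}$ contribute $O(n^{-3})$. We obtain
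$$|E\mathcal B(q^\perp,f)|\lesssim\frac{\ell\sqrt p}{nh}\,\tau+n^{-3}\lesssim\frac{\ell\tau}{\sqrt{nh}}.$$

Combining the four steps and taking the maximum over leaves proves the lemma. ∎

### C.5 Proof of Theorem 4.3

Given the features, $(H(I-W)\epsilon)_A$ is sub-Gaussian with scale $O(\|H1_A\|/N_A)$. By (14), on $\mathcal G$,
$$[H(I-W)\epsilon]\prec\ell^{3/2}\sqrt{(h+\rho)/(nh)}.$$
Note that $h\sqrt\rho=\tau/\sqrt{nh}$. With Lemmas C.4 and C.5, the vector $u$ in (11) therefore satisfies $[u]\prec\delta_n/\sqrt{nh}$ on $\mathcal G$. By Lemma C.3, so does $\sup_t|d(t)|$ on $\mathcal G_1$.

By Lemma C.1(d),
$$\hat f_k-f_k-\Delta-\mathbf w^\top\epsilon=d+(\hat\Delta-\Delta)-P_nf_k,$$
and the last two terms are $\prec\ell/\sqrt n\le\delta_n/\sqrt{nh}$. Taking the maximum over $k$ and using (10) proves (3).

For (4) we may assume that $\delta_n$, and hence $h$, is small. Given features in $\mathcal G$, apply the Berry–Esseen theorem to $\mathbf w(t)^\top\epsilon$. By Lemma C.1(b), its error is
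$$O\big(\|\mathbf w(t)\|_\infty/\|\mathbf w(t)\|\big)=O((nh)^{-1/2})=O(\delta_n).$$
By (3), the standardized remainder is $O(\delta_n)$ outside an event of probability $O(1/n)$. This proves (4).

Finally, let $g\in\mathbb R^n$. The function $d(t)=(\mathbf r_k(t)-\mathbf w(t))^\top g$ satisfies the equation of Lemma C.3 with $u=-H(I-W)g$. Take $g$ standard normal and average $|d(t)|$ over $g$. On $\mathcal G_1$ this gives
$$\|\mathbf r_k(t)-\mathbf w(t)\|\lesssim\sqrt\ell\,\max_A\|H1_A\|/N_A.$$
By (14), $\|\mathbf r_k(t)\|/\|\mathbf w(t)\|=1+O(\delta_n)$ outside an event of probability $O(n^{-2})$. Since $\sup_s|\Phi(s(1+\delta))-\Phi(s)|\lesssim|\delta|$ for $|\delta|\le\frac12$, the last assertion follows. ∎

### C.6 Proofs of the corollaries

*Corollary 4.4.* In each of the three cases, substitution gives $\delta_n\to0$. For the risk bound, note that $|f_k|\le L$, so truncation cannot increase the error. On the intersection of $\mathcal G$ with the event in (3), the error is at most $Cn^{-1/3}+|\mathbf w(t)^\top\epsilon|$. Its second moment there is $O(n^{-2/3})$ by Lemma C.1(b). The complement contributes $O(1/n)$. ∎

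*Corollary 5.1.* We may again assume that $\delta_n$ is small. Let $\bar H$ be the hat matrix of the full model. The residual vector at the fixed point is
$$\epsilon-\bar H\epsilon+(I-\bar H)\sum_kf_k.$$
On $\mathcal G$, each entry of $\bar H\epsilon$ is $\prec\sqrt{\ell\rho}$. The last term has $\|\cdot\|_n$ norm $\prec\ell\tau$, as in Step 1 of Lemma C.5. Bernstein's inequality gives $\|\epsilon\|_n-\sigma\prec\ell/\sqrt n$. With (10), $|\hat\sigma-\sigma|\lesssim\delta_n/\ell$ outside an event of probability $O(n^{-2})$. The first claim follows.

For the bands we use Proposition 2.1 of Chernozhukov, Chetverikov and Kato (2017). It concerns independent centered vectors $Z_i\in\mathbb R^m$ such that, for every coordinate $j$,
$$\frac1n\sum_iEZ_{ij}^2=1,\qquad\frac1n\sum_iE|Z_{ij}|^{2+r}\le M^r\ \ (r=1,2),\qquad Ee^{|Z_{ij}|/M}\le2.$$
The probabilities that $n^{-1/2}\sum Z_i$ and its Gaussian counterpart assign to a rectangle then differ by $O((M^2\log^7(mn)/n)^{1/6})$.

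Given features in $\mathcal G$, apply this to $Z_{i,(k,t)}=\sqrt n\,w_{k,i}(t)\epsilon_i/(\sigma\|\mathbf w_k(t)\|)$. There are $m\le n^3$ distinct coordinates, and Lemma C.1(b) allows $M\asymp h^{-1/2}$.

By Nazarov's inequality (Lemma A.1 of the same paper), moving the threshold by $\varepsilon$ changes the Gaussian probability by $O(\varepsilon\sqrt\ell)$. Since $\hat c_\alpha\lesssim\sqrt\ell$, the remainder in (3) and the error in $\hat\sigma$ move the threshold by $O(\delta_n)$. Omitting $\Delta_k$ moves it by $O(\sqrt{nh^3})$. ∎

## Appendix D Negative Results

**Proof of Proposition 3.1.** The fixed point satisfies $g_2=\lambda JK_2(y-g_1-g_2)$. Put $\phi=x^{(2)}-\frac12$ and $U=\|g_1-c_Af_1\|_n+\|g_2\|_n$. We have $\|K_2J\phi-\phi\|_\infty\le h+|P_n\phi|=o_P(1)$ and $E[\phi f_1]=1/144$. Therefore
$$\langle\phi,g_2\rangle_n=\lambda\langle K_2J\phi,(1-c_A)f_1+\epsilon\rangle_n+O(U)=\frac{c_A}{144}+o_P(1)+O(U).$$
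The left side is $O(U)$, so $U$ stays bounded away from zero in probability. ∎

**Proof of Theorem 4.5.** Fix a $1$-Lipschitz function $\varphi$ supported in $[-\frac12,\frac12]$, with $\int\varphi=0$ and $\varphi(0)>0$. View $[0,1]$ as a circle, divided into $m$ arcs centered at the points $t+j/m$. On arc $j$ put $\varphi_j(s)=(L/m)\varphi(m(s-t)-j)$, and let $\varphi_j$ vanish elsewhere.

For $a\in[-1,1]^{pm}$, the effects $f_k=\sum_ja_{kj}\varphi_j$ satisfy Assumption 2.1, and $f_1(t)=L\varphi(0)a_{10}/m$. Give the $a_{kj}$ independent priors with a fixed smooth density that vanishes at $\pm1$ and has finite Fisher information $I_0$.

Given the features, this is a Gaussian linear model. Its information matrix $\mathcal I$ has rank at most $n$, and the diagonal entries of $\mathcal I$ have mean $O(n/m^3)$. By the van Trees inequality (Gill and Levit, 1995), applied conditionally, the Bayes risk for $a_{10}$ is at least the corresponding diagonal entry of $E(\mathcal I+I_0I)^{-1}$. We bound that entry for two choices of $m$.

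- Take $m=\lceil2n^{1/3}\rceil$. A positive definite matrix satisfies $(M^{-1})_{jj}\ge1/M_{jj}$. With Jensen's inequality, the entry is at least $(Cn/m^3+I_0)^{-1}\gtrsim1$.
- Take $m=\lceil2n/p\rceil$. The design is invariant under permuting features and under rotating one feature by $1/m$, so all diagonal entries are equal. The trace is at least $(pm-n)/I_0$, so each entry is at least $1/(2I_0)$.

An estimator of $a_{10}$ may be truncated to $[-1,1]$. In either case its error therefore exceeds a constant with probability bounded below. Multiply by $L\varphi(0)/m$ and use the smaller of the two values of $m$. ∎

## Appendix E Examples of Designs

**Bounded joint density.** Suppose the density lies in $[c_1,c_2]$ on the cube. Condition (a) is immediate after enlarging $c_2$. Both $\operatorname{Var}F$ and $E\operatorname{Var}(F\mid\mathbf x^{(-k)})$ are infima of mean squares. Each therefore lies between $c_1$ and $c_2$ times its value under the uniform law. Under that law, (b) holds with $\kappa=1$ and (c) is the Efron–Stein inequality. So we may take $\kappa=c_1/c_2$ and $\Lambda=c_2/c_1$.

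**Independent groups.** Suppose each group has such a density. Conditions (a) and (b) follow group by group. For (c), apply the Efron–Stein inequality across groups and the previous paragraph within each group. The matrix $\Omega$ is block diagonal. If the groups have bounded size and uniformly Lipschitz densities, its entries are $O(h)$, so $\omega\lesssim h$.

**Markov chains.** Suppose the initial and transition densities lie in $[c_1,c_2]$. Condition (a) is again immediate. Given the odd coordinates, the even ones are independent with densities bounded above and below. So $\operatorname{Var}\sum g_k\gtrsim\sum_{k\text{ even}}\operatorname{Var}g_k$. The same holds for odd $k$, which gives (b).

By Doeblin's argument, there is $\vartheta<1$ such that the $m$-step transition densities are uniformly within $C\vartheta^m$ of the marginal density. If the transition densities are uniformly Lipschitz, separating the first or last step shows that $\varrho_{jk}$ has Lipschitz constant $O(\vartheta^{|j-k|})$ in each argument. Then $\omega\lesssim h$.

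For (c) we use the martingale method of Lu and Yau (1993). Norms are in $L^2$. Let $E_k$ condition on the first $k$ coordinates, with $E_k=E_p$ for $k>p$. Fix $m$, and let $F'$ be the conditional mean of $F$ given the coordinates outside $\{k,\dots,k+m-1\}$. The first example, applied conditionally, gives
$$\|F-F'\|^2\le C_m\sum_{k\le j<k+m}E\operatorname{Var}(F\mid\mathbf x^{(-j)}).$$
The function $G=E_{k+m}F'-E_{k-1}F$ depends only on the first $k-1$ coordinates and $x^{(k+m)}$, and it vanishes if $k+m>p$. Since $E_{k-1}G=0$, the Doeblin bound gives $\|E_kG\|\le C\vartheta^m\|G\|$. It follows that
$$\|E_kF-E_{k-1}F\|\le C\|F-F'\|+C\vartheta^m\|E_{k+m}F-E_{k-1}F\|.$$
Square and sum over $k$. The last term contributes at most $C(m+1)\vartheta^{2m}\operatorname{Var}F$, which is absorbed into the left side for a large fixed $m$. This proves (c).
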